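# Mixed-Precision Order Reduction Method for Evaluating Polynomials of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu's mixed-precision Paterson–Stockmeyer method evaluates a polynomial $p(z)=\sum_{j=0}^m b_jz^j$ with decaying coefficients at an $n\times n$ matrix $X$, and it needs at least $\sqrt m-1$ matrix products in the working precision $u=2^{-d}$. We give a mixed-precision method whose expected cost is that of a bounded number of such products, plus $O(mn^{3/2})$ scalar operations, whenever $m+\log n=O(d)$. For every $X$, every $p$, and every given $\rho\ge\|X\|_2$, its error is at most $u\sum_j|b_j|\rho^j$, with all rounding errors included. The method is randomized, but the error bound holds on every run. It uses precisions higher than the working one, and each operation is charged in proportion to its number of digits. As a consequence, if $\|X\|_2+\log n=O(d)$, then $\mathrm e^X$ can be computed with relative error $u$ at the expected cost of $O(1)$ matrix products and $O(dn^{3/2})$ scalar operations. The order of the number of products is optimal. The results are asymptotic, and the constants are large.

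**Key words.** polynomial of matrices, Paterson–Stockmeyer method, mixed-precision algorithm, randomized algorithm, rounding error analysis, matrix exponential

**MSC codes.** 65F60, 65G50, 68W20

## 1. Introduction

The standard way to evaluate $p(X)=\sum_{j=0}^m b_jX^j$ at $X\in\mathbb C^{n\times n}$ is the Paterson–Stockmeyer (PS) method [19]. It forms $X^2,\dots,X^s$ and applies Horner's rule to

$$p(X)=\sum_{i=0}^r B_i(X^s)^i,\qquad r=\lfloor m/s\rfloor, \tag{1.1}$$

where each $B_i$ is a polynomial in $X$ of degree less than $s$. With $s\approx\sqrt m$ this takes about $2\sqrt m$ matrix products and $O(mn^2)$ further operations.

For a generic polynomial, any scheme built from products and fixed linear combinations of matrices needs of order $\sqrt m$ products [19]. Recent schemes designed for floating-point use save one or two products over the PS method [1], [14].

Liu [17] lowers the cost by varying the precision. His main result [17, Thm. 2.1] bounds the error of Horner's rule for (1.1) when each step has its own precision, assuming that the $B_i$ and $X^s$ have been computed with small relative errors. If $\|B_i\|\|X^s\|\le\tau\|B_{i-1}\|$ for all $i$, with $\tau\ll1$, he deduces that the inner steps can use fewer digits while the relative error remains approximately $rnu$. He measures cost by weighting each product by its number of digits. The powers of $X$ are formed in the working precision, so the cost is still at least $\lceil\sqrt m\rceil-1$ products.

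Methods that first transform $X$ are not subject to the lower bound of [19]. One can perturb and diagonalize [6], [13]. However, the proved operation counts for diagonalization [2] and for the Schur form [5] of a general matrix, with backward error $\delta$, contain a factor $\log^2(n/\delta)$. This is at least of order $d^2$ when $\delta\le2^{-d}$. In exact arithmetic one can use the Frobenius form [10]. A transformation to that form costs as much as $O(\log\log n)$ matrix products with randomization [20] and $O((\log\log n)^2)$ without [18]. These algorithms depend on exact rank decisions and come with no rounding error bounds.

In this work we improve Liu's result, in his measure of cost, by changing the evaluation scheme. Let $u=2^{-d}$, $\rho\ge\|X\|_2$, and $\widetilde p(\rho)=\sum_j|b_j|\rho^j$. We obtain

$$\|\widehat p-p(X)\|_2\le u\,\widetilde p(\rho)$$

with no hypothesis on the coefficients or on any computed intermediate quantity. When $m+\log n=O(d)$, the expected cost is that of $O(1)$ products and $O(mn^{3/2})$ scalar operations. The error can be made at most $u\|p(X)\|_2$ at the same order of cost, provided that cancellation loses only $O(d)$ bits. The condition $m=O(d)$ is the usual one for truncated series in arbitrary precision. For example, degrees 42 to 182 are used in [17] for 32 to 256 decimal digits.

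We regard $p(X)$ as the remainder of $p(z)I$ on division by $zI-X$, and we repeatedly replace the divisor by one of smaller order and higher degree. Trading order for degree is a known technique in exact linear algebra [15], [18], [20], as is the use of random projections to keep degrees balanced [16]. Our main contribution is to show that this can be done with bounded coefficients for every $X$, however nonnormal or nearly derogatory. The number of bits then grows only quadratically with the level of the recursion, while the number of operations falls geometrically.

Section 2 gives the scheme, the main theorem, and the probabilistic results behind it. Section 3 treats the matrix exponential and Section 4 other polynomials and the $1$-norm. Section 5 concludes, and Appendix A completes the proof of the main theorem.

From now on $\|\cdot\|$ is the $2$-norm. For a matrix polynomial $A=\sum_jA_jz^j$, we write $\|A\|$ and $\|A\|_F$ for the norms of the block column formed by its coefficients, and we put

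$$|A|_\sigma=\sum_j\|A_j\|\sigma^j,\qquad |A|=|A|_1 .$$

The norm $|\cdot|_\sigma$ is submultiplicative. Also $\|AB\|\le|A|\,\|B\|$ and $\|A\|\le|A|\le(\deg A+1)\|A\|$.

## 2. Evaluation scheme and its error analysis

We work in binary floating-point arithmetic without overflow or underflow. In precision $\bar u$, each real arithmetic operation or square root has relative error at most $\bar u$. Rounding an operand to the current precision counts among the rounding errors. Drawing a Gaussian number, rounded to the current precision, counts as one flop, as in [2].

Fix $\omega\in(2,3]$ and an algorithm that multiplies $k\times k$ matrices in $O(k^\omega)$ flops and satisfies

$$\|\operatorname{fl}(AB)-AB\|\le\mu(k)\,\bar u\,\|A\|\|B\|\qquad\text{when }\mu(k)\bar u\le1, \tag{2.1}$$

for some polynomial $\mu$. Conventional multiplication qualifies with $\omega=3$. Such an algorithm exists for every $\omega$ greater than the exponent of matrix multiplication [8]. Unless stated otherwise, implied constants depend only on the chosen algorithm.

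The *weighted cost* of a computation charges $d'/d$ for a flop with $d'$ bits, where $u=2^{-d}$ is the working precision. This is the measure of [17], extended to all flops.

A matrix polynomial $N=z^LI-K$ with $\deg K<L$ is *monic*. We call it *$\sigma$-dominant* if $|K|_\sigma\le\sigma^L/2$. It is then also $\sigma'$-dominant for all $\sigma'\ge\sigma$. Every matrix polynomial $A$ with as many rows as $N$ can be written uniquely as $A=NQ+R$ with $\deg R<L$. We write $R=A\bmod N$, and $A\equiv B$ when $A$ and $B$ have the same remainder. Congruences may be multiplied on the right. In particular,

$$p(X)=p(z)I\bmod(zI-X).$$

To explain the scheme, let $N$ have order $k$. Suppose that we know a constant $k\times k'$ matrix $\Omega$, a monic $N'$ of order $k'<k$, a monic scalar polynomial $\pi$, and a $k'\times k$ matrix polynomial $C$ such that

$$\Omega N'\equiv0,\qquad \pi I\equiv\Omega C\pmod N. \tag{2.2}$$

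Given a scalar polynomial $f$, divide it as $f=g+\pi q$ and let $R'=qI\bmod N'$. Since $q$ is scalar,

$$fI\equiv gI+\Omega(qI)C\equiv gI+\Omega R'C\pmod N. \tag{2.3}$$

The problem of order $k$ has thus become one of order $k'$.

We compute (2.2) approximately by regularized least squares. Let $T_t$ be the matrix of the map

$$(x,y)\mapsto\Omega x+Ny$$

from pairs of vector polynomials of degree less than $t$ to vector polynomials of degree less than $t+L$. For a right-hand side $B$ with any number of columns, put

$$\operatorname{LS}_t(B)=(T_t^*T_t+\epsilon^2I)^{-1}T_t^*B. \tag{2.4}$$

With the unknowns ordered by degree, $T_t^*T_t$ is block Toeplitz. Appendix A gives the solver we use. It also gives a *test* of an inequality $\|A\|\le\xi$ that passes whenever $\|A\|\le\xi/2$, and passes only if $\|A\|\le\xi$.

Fix a power of two $\beta$ with $\beta^{\omega-2}\ge512$, so that $\beta\ge512$.

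> **Fragment 2.1.** $\operatorname{Reduce}(N,\epsilon)$, for $N$ monic of order $k$ and degree $L$. Put $k'=k/\beta$ and $L'=16\beta L$.
>
> 1. Draw $\Omega\in\mathbb C^{k\times k'}$ with independent complex Gaussian entries of mean $0$ and variance $1/k$.
> 2. Compute $(x,y)=\operatorname{LS}_{L'}(z^{L'}\Omega)$. Put $N'=z^{L'}I-x$, and let $\pi$ be the $(1,1)$ entry of $N'$.
> 3. Compute $(C,Q)=\operatorname{LS}_{L'+1}(\pi I)$.
> 4. Test $\|\Omega\|\le30$, $\|x\|\le128$, and $\|y\|,\|C\|,\|Q\|\le kL'$.
> 5. Test $\|\Omega N'-Ny\|\le kL'\epsilon$ and $\|\pi I-\Omega C-NQ\|\le kL'\epsilon$.
> 6. If a computation broke down or a test failed, go to step 1. Otherwise return $(\Omega,N',\pi,C)$.

Let $k_0$ be the least power of $\beta$ with $k_0\ge n$. The orders, degrees, and precisions of the levels $i=0,1,\dots$ are defined by

$$
\begin{gathered}
k_i=k_0\beta^{-i},\qquad L_i=(16\beta)^i,\qquad \lambda_i=512L_{i+2},\qquad\Theta_i=k_0\lambda_i^m,\\
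M_0=4(4L_1)^m/u,\qquad M_{i+1}=\Theta_i^2M_i,\qquad\epsilon_i=M_{i+1}^{-2},\qquad u_i=\epsilon_i^{\,c_*},
\end{gathered}\tag{2.5}
$$

where $c_*$ is a sufficiently large integer constant. All these numbers are powers of two, so the scalings below are exact.

> **Algorithm 2.2.** Mixed-precision evaluation of $p(X)$, given $\rho\ge\|X\|$.
>
> 1. Choose powers of two $\alpha\in[2L_1\rho,\,4L_1\rho]$ and $\theta\in[\widetilde p(\rho)/4,\ \widetilde p(\rho)]$.
> 2. Pad $X$ with zeros to order $k_0$.
> 3. Return the leading $n\times n$ block $\widehat p$ of $\theta\operatorname{Rem}_0\bigl(zI-X/\alpha,\ p(\alpha z)/\theta\bigr)$.
>
> **function** $\operatorname{Rem}_i(N,f)$, with arithmetic in precision $u_i$:
>
> 4. If $L_{i+1}>m$ or $k_i<\beta^2$, return $fI\bmod N$, computed by long division.
> 5. $(\Omega,N',\pi,C)\leftarrow\operatorname{Reduce}(N,\epsilon_i)$.
> 6. Compute $f=g+\pi q$ by long division.
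> 7. $S\leftarrow\operatorname{Rem}_{i+1}\bigl(\lambda_i^{-L_{i+1}}N'(\lambda_iz),\ q(\lambda_iz)\bigr)$ and $\widehat R'(z)\leftarrow S(z/\lambda_i)$.
> 8. Return $(gI+\Omega\widehat R'C)\bmod N$, computed by long division.

Our main result is the following theorem, which is proved in Appendix A.

**Theorem 2.1.** *Let $X\in\mathbb C^{n\times n}$, let $p(z)=\sum_{j=0}^mb_jz^j$ have degree $m\ge1$, and let $\rho>0$ satisfy $\rho\ge\|X\|$. Algorithm 2.2 terminates with probability one, and its output always satisfies*

$$\|\widehat p-p(X)\|\le u\,\widetilde p(\rho). \tag{2.6}$$

*Level $i$ uses $O\bigl(d+(i+1)^2(m+\log n)\bigr)$ bits. The expected number of flops is $O(n^\omega+mn^{3/2})$, and the expected weighted cost is*

$$O\Bigl(\Bigl(1+\frac{m+\log n}{d}\Bigr)\bigl(n^\omega+mn^{3/2}\bigr)\Bigr). \tag{2.7}$$

*The term $mn^{3/2}$ can be omitted if $m\le n$.*

For $m+\log n=O(d)$, the bound (2.7) is $O(n^\omega+mn^{3/2})$. The weighted cost of the method of [17] has order $\sqrt m\,n^\omega+mn^2$.

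Because (2.6) holds on every run, it also gives a stopping rule for relative accuracy.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose $p(X)\ne0$ and put $\kappa=\widetilde p(\rho)/\|p(X)\|$. Without knowing $\kappa$, one can compute $\widehat p$ with $\|\widehat p-p(X)\|\le u\|p(X)\|$ at expected weighted cost*

$$O\Bigl(\Bigl(1+\frac{m+\log(n\kappa)}{d}\Bigr)\bigl(n^\omega+mn^{3/2}\bigr)\Bigr).$$

*Proof.* Let $D=d+m+\lceil\log_2n\rceil$. Run the algorithm with $d'=D,2D,4D,\dots$ in place of $d$. By (2.6), the error is at most $\eta=4\theta\,2^{-d'}$. Stop when the real or imaginary part of some entry of $\widehat p$ has modulus at least $2\eta/u$. Then $\|p(X)\|\ge2\eta/u-\eta\ge\eta/u$, as required.

Some entry of $p(X)$ has modulus at least $\|p(X)\|/n$, so the process stops once $d'\ge d+\log_2(n\kappa)+5$. The weighted costs of the runs are bounded by a geometric progression. ∎

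### 2.1. Division and order reduction

We first record that division by a dominant polynomial is well conditioned and backward stable.

**Lemma 2.3.** *Let $N=z^LI-K$ be $\sigma$-dominant of order $k$, and let $A=NQ+R$ with $\deg R<L$. Then*

$$|R|_\sigma+\tfrac12\sigma^L|Q|_\sigma\le|A|_\sigma. \tag{2.8}$$

*If $A$ is $k\times k$ of degree less than $t$, long division takes $O(tLk^\omega)$ flops. There is a constant $c$ such that, in precision $\bar u\le(2kL)^{-c}$, it returns the exact quotient and remainder of $A+\Delta A$, where $|\Delta A|_\sigma\le(2kL)^c\,\bar u\,|A|_\sigma$.*

*Proof.* We have $z^LQ+R=A+KQ$, and the left side has norm $\sigma^L|Q|_\sigma+|R|_\sigma$. This gives (2.8).

Long division evaluates this identity coefficient by coefficient, from the highest degree down, with at most $L$ products per coefficient. By (2.1), the computed quantities satisfy it with $A+\Delta A$ in place of $A$, where

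$$|\Delta A|_\sigma\le(2kL)^{O(1)}\,\bar u\,\bigl(|A|_\sigma+|K|_\sigma|\widehat Q|_\sigma\bigr).$$

By (2.8), $|K|_\sigma|\widehat Q|_\sigma\le|A+\Delta A|_\sigma$, and the claim follows. ∎

For the rest of this section, $k\ge\beta^2$ is a power of $\beta$, $k'=k/\beta$, and $L'=16\beta L$. The polynomial $N$ is fixed, has order $k$ and degree $L$, and is $(1/L')$-dominant. The symbol $\Omega$ denotes the exact Gaussian sample.

The next lemma is the central step. It says that if $\Omega x$ is nearly divisible by $N$, then each entry of $x$ nearly satisfies the second relation in (2.2), with a bound on $C$ that does not depend on the tolerance. It is a quantitative form of an observation of Flanders [9]: if $A$ has maximal rank in a linear space of matrices, then every member of the space maps the kernel of $A$ into the range of $A$.

**Lemma 2.4.** *Let $\Omega$ have $k$ rows, any number of columns, and independent complex Gaussian entries of mean $0$ and variance $1/k$. Fix $t\ge1$ and $\epsilon>0$. For a scalar polynomial $\varphi$ of degree less than $t$, put*

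$$\nu_\epsilon(\varphi)=\min_{\deg C,\,\deg Q<t}\Bigl(\|C\|_F^2+\|Q\|_F^2+\epsilon^{-2}\|\varphi I-\Omega C-NQ\|_F^2\Bigr).$$

*For each column index $j$ there is a random variable $\Phi_j\ge0$ with $\mathbb E\,\Phi_j\le kt$ and the following property. For all pairs $v=(x,y)$ of vector polynomials of degree less than $t$, the $j$th entry $x_j$ of $x$ satisfies*

$$\nu_\epsilon(x_j)\le\Phi_j\bigl(\|v\|^2+\epsilon^{-2}\|T_tv\|^2\bigr). \tag{2.9}$$

*Proof.* Write $T=T_t$, $G=\epsilon^2I+TT^*$, and $H=I+\epsilon^{-2}T^*T$. We use the identities

$$H^{-1}=I-T^*G^{-1}T,\qquad\min_v\bigl(\|v\|^2+\epsilon^{-2}\|Tv-b\|^2\bigr)=b^*G^{-1}b .$$

The matrix $T$ is affine in $\Omega$. Its derivative with respect to $\Omega_{aj}$ is the map $S_a\colon(x,y)\mapsto x_je_a$, where $e_a$ is the $a$th unit vector. Define

$$\Phi_j=\sum_{a=1}^k\|G^{-1/2}S_aH^{-1/2}\|_F^2 .$$

Minimizing one column at a time gives

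$$\nu_\epsilon(x_j)=\sum_a\|G^{-1/2}S_av\|^2\le\Phi_j\|H^{1/2}v\|^2,$$

which is (2.9).

To bound the expectation, put $h_a=\operatorname{tr}(G^{-1}S_aT^*)$. Its Wirtinger derivative is

$$\frac{\partial h_a}{\partial\overline{\Omega}_{aj}}
=\operatorname{tr}(G^{-1}S_aS_a^*)-\operatorname{tr}(G^{-1}TS_a^*G^{-1}S_aT^*)
=\operatorname{tr}(S_a^*G^{-1}S_aH^{-1}),$$

which is the $a$th term of $\Phi_j$. The density of $\Omega_{aj}$ is proportional to $\exp(-k|\Omega_{aj}|^2)$. Since $G\succeq\epsilon^2I$, the function $h_a$ and its derivatives grow at most polynomially. Integration by parts therefore gives

$$\mathbb E\,\Phi_j=k\,\mathbb E\sum_a\Omega_{aj}h_a .$$

Let $P_j$ be the coordinate projector onto the $t$ coefficients of $x_j$. Then $\sum_a\Omega_{aj}S_a=TP_j$, and hence

$$\sum_a\Omega_{aj}h_a=\operatorname{tr}(P_jT^*G^{-1}T)\le t,$$

because $T^*G^{-1}T\preceq I$. ∎

We now show that the first relation in (2.2) has a monic solution whose coefficients are bounded by an absolute constant.

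**Lemma 2.5.** *Let $\Omega$ be drawn as in Fragment 2.1. With probability at least $0.7$, we have $\|\Omega\|\le15$ and there is a pair $v_*=(x_*,y_*)$ of matrix polynomials of degree less than $L'$ such that*

$$\Omega x_*+Ny_*=z^{L'}\Omega,\qquad\|v_*\|\le61 .$$

*Proof.* We use two facts about a real $a\times b$ standard Gaussian matrix $W$ [11, Props. 10.1 and 10.2]:

$$\mathbb E\|W\|\le\sqrt a+\sqrt b,\qquad\text{and}\qquad\mathbb E\|W^+\|\le\frac{\mathrm e\sqrt b}{b-a}\quad\text{if }a\ge2,\ b-a\ge2. \tag{2.10}$$

The first, applied to the real and imaginary parts, gives $\mathbb E\|\Omega\|\le\sqrt2(1+\beta^{-1/2})\le1.5$. So $\|\Omega\|\le15$ except with probability $0.1$.

Put $w=k'/2$ and $\ell=L'/4=4\beta L\ge2048$, so that $w\ell=2kL$. Split $\Omega=[\Omega_1\ \ \Omega_2]$ into two blocks of $w$ columns.

*Step 1: a scalar relation.* We apply Lemma 2.4 to $\Omega_1$ with $t=\ell$. The kernel of the corresponding $T_\ell$ has dimension at least

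$$(w+k)\ell-k(\ell+L)=w\ell/2 .$$

Since $N$ is $1$-dominant, every $(x,y)$ in this kernel satisfies $\|y\|\le2\|Ny\|\le2\|\Omega_1\|\|x\|$. In particular, the components $x$ form a space $\mathcal X$ of the same dimension as the kernel.

Let $\eta_j$ be the maximum of $\|x_j\|^2$ over unit vectors $x\in\mathcal X$. This is the norm of the $j$th diagonal block, of order $\ell$, of the orthogonal projector onto $\mathcal X$. Taking the trace of that projector gives $\sum_j\eta_j\ge w/2$.

Let $\delta_\epsilon=\min_{\|\varphi\|=1}\nu_\epsilon(\varphi)$. By (2.9), $\eta_j\delta_\epsilon\le(1+4\|\Omega_1\|^2)\Phi_j$. Summing over $j$ and taking expectations, we get

$$\mathbb E\,\frac{\delta_\epsilon}{1+4\|\Omega_1\|^2}\le2k\ell .$$

As $\epsilon\downarrow0$, $\delta_\epsilon$ increases to a limit $\delta_0$. By monotone convergence and Markov's inequality, $\delta_0\le20k\ell(1+4\|\Omega_1\|^2)$ except with probability $0.1$.

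When $\delta_0$ is finite, a limit point of the minimizers gives $\varphi$ and $C_1$ of degree less than $\ell$, depending only on $\Omega_1$, such that

$$\|\varphi\|=1,\qquad\varphi I\equiv\Omega_1C_1,\qquad\|C_1\|_F^2\le\delta_0 .$$

Outside the two exceptional events, $\delta_0\le18020\,k\ell$.

*Step 2: a bound independent of $k$.* We adapt the range finder argument of [11]. Fix $\Omega_1$, and put $a=w/4=k/(8\beta)$. Let $U\in\mathbb C^{k\times a}$ contain the leading right singular vectors of the block column of $C_1$. Then

$$\|C_1(I-UU^*)\|\le\|C_1\|_F/\sqrt a\le190\,\ell .$$

The matrix $U^*\Omega_2$ is an $a\times w$ complex Gaussian matrix. Put $Z=(U^*\Omega_2)^+U^*$, so that $U^*(I-\Omega_2Z)=0$ almost surely.

For $b\in\mathbb C^a$, the real part of $\sqrt{2k}\,\Omega_2^*Ub$ is a real $w\times2a$ standard Gaussian matrix applied to $(\operatorname{Re}b,\operatorname{Im}b)$. Hence (2.10) gives

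$$\mathbb E\|Z\|\le\sqrt{2k}\,\frac{\mathrm e\sqrt w}{w/2}=4\mathrm e\sqrt\beta\le\ell/5 .$$

So $\|Z\|\le2\ell$ except with probability $0.1$. Assume from now on that none of the three exceptional events occurs, and set

$$C_0=\begin{bmatrix}C_1(I-\Omega_2Z)\\ \varphi Z\end{bmatrix}.$$

Then $\deg C_0<\ell$ and

$$\Omega C_0\equiv\varphi I,\qquad|C_0|\le\ell\bigl(190\ell(1+30\ell)+2\ell\bigr)\le\ell^5. \tag{2.11}$$

*Step 3: a monic relation.* Put $\sigma=1/L'=1/(4\ell)$. Factor $\varphi=\gamma\varphi_1\varphi_2$, where $\gamma$ is a constant and

$$\varphi_1=\prod_{|\zeta|\le2\sigma}(z-\zeta),\qquad\varphi_2=\prod_{|\zeta|>2\sigma}(1-z/\zeta),$$

with the products taken over the roots of $\varphi$. Each linear factor has $|\cdot|$-norm at most $1/\sigma$, and $|\varphi|\ge1$. Therefore $|\gamma|\ge\sigma^\ell$. The power series $1/\varphi_2$ satisfies $|1/\varphi_2|_\sigma\le2^\ell$.

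Let $\pi_*=z^{L'-\deg\varphi_1}\varphi_1$, which is monic of degree $L'$, and let $\psi$ be the power series $\pi_*/\varphi$. Then

$$|\pi_*|\le(1+2\sigma)^\ell\le\mathrm e^{1/2},\qquad|\psi|_\sigma\le\sigma^{-\ell}\sigma^{3\ell}2^\ell .$$

By (2.8), the remainder map extends continuously to power series of finite $|\cdot|_\sigma$-norm. Congruences between such series can still be multiplied on the right by polynomials. Let $B=\psi\Omega\bmod N$. Since $\deg B<L\le\ell$,

$$|B|\le\sigma^{-\ell}|B|_\sigma\le15(2\sigma)^\ell=15(2\ell)^{-\ell}.$$

By (2.11),

$$\pi_*\Omega=(\psi\Omega)\varphi\equiv\varphi B\equiv\Omega C_0B .$$

Thus $N_*=\pi_*I-C_0B$ satisfies $\Omega N_*=Ny_*$ for a polynomial $y_*$. As $\deg C_0B<2\ell<L'$, the polynomial $N_*$ is monic of degree $L'$, and $\deg y_*<L'$. Moreover,

$$|N_*|\le\mathrm e^{1/2}+15\ell^5(2\ell)^{-\ell}\le2 .$$

Put $x_*=z^{L'}I-N_*$. Then $|x_*|\le1$, and (2.8) with $\sigma=1$ gives $|y_*|\le2|\Omega N_*|\le60$. ∎

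The roots and singular vectors in this proof are never computed. They only show that the least squares problems have small solutions.

**Theorem 2.6.** *Put $\Lambda=kL'(L'+1)$ and let $0<\epsilon\le1/\Lambda$. Run Fragment 2.1 in precision $\epsilon^{c_*}$. Each trial takes $O(L'^2k^\omega)$ flops and is accepted with probability at least $0.6$. In every accepted trial, $N'$ and $\pi$ are $512$-dominant, $\deg C\le L'$, and*

$$\|\Omega\|\le30,\qquad|C|\le\Lambda,\qquad|\Omega N'\bmod N|\le\Lambda\epsilon,\qquad|(\pi I-\Omega C)\bmod N|\le\Lambda\epsilon. \tag{2.12}$$

*Proof.* Forming the two block Toeplitz systems and the residuals takes $O(L'^2)$ products of order $O(k)$. The costs of the tests and of the solver are given in Section A.1.

Suppose that a trial is accepted. The tests in step 4 bound all the factors in the residuals, so the residuals are computed with error at most $\epsilon^2$. Hence all the tested inequalities are true. Now (2.12) follows from (2.8) with $\sigma=1$. Dominance follows from $128\sum_{j\ge1}512^{-j}<1/2$.

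With probability at least $0.6$, the event of Lemma 2.5 occurs and also $\Phi_1\le10k(L'+1)$. Here $\Phi_1$ comes from Lemma 2.4, applied to the whole of $\Omega$ with $t=L'+1$. We show that the trial is then accepted.

We have $\|T_t\|\le\|\Omega\|+|N|\le17$, so the matrices inverted in (2.4) have eigenvalues in $[\epsilon^2,290]$. We form them from their first block columns, which preserves the Hermitian block Toeplitz structure. By Lemma A.2, for $c_*$ large enough, each computed solution lies within $\epsilon^2$ of the exact value of (2.4), provided that the right-hand side has norm $O(1)$.

In step 2 the right-hand side is $Tv_*$, where $T=T_{L'}$. The exact solution is therefore $v=(T^*T+\epsilon^2I)^{-1}T^*Tv_*$. The singular value decomposition of $T$ gives

$$\|v\|\le\|v_*\|,\qquad\|Tv-Tv_*\|\le\epsilon\|v_*\|/2 .$$

So the computed quantities satisfy $\|(x,y)\|\le62$ and $\|\Omega N'-Ny\|\le32\epsilon$.

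Inequality (2.9) holds for all vectors simultaneously, so we may apply it to the first column of the computed pair $(N',-y)$. This gives

$$\nu_\epsilon(\pi)\le10k(L'+1)(63^2+32^2)\le(kL'/4)^2 .$$

The exact solution in step 3 attains the minimum that defines $\nu_\epsilon(\pi)$. The computed solution therefore has norm at most $kL'/3$ and residual at most $kL'\epsilon/3$. Every tested quantity is at most half its threshold, so all the tests pass. ∎

## 3. Taylor approximants and the matrix exponential

The principal application in [17] is the Taylor approximant within a scaling and squaring algorithm. Suppose that $\|X\|$ is of order $1$. Then $j$ squarings reduce the required degree to about $d/(j+\log d)$. Balancing the squarings against the PS evaluation gives of order $d^{1/3}$ products, as in Smith's scalar algorithm [21]. Theorem 2.1 gives a bounded number, with no squaring phase.

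**Corollary 3.1.** *Given $X\in\mathbb C^{n\times n}$ and $\rho\ge\max(1,\|X\|)$, one can compute $\widehat E$ with $\|\widehat E-\mathrm e^X\|\le u\|\mathrm e^X\|$ at expected weighted cost*

$$O\Bigl(\Bigl(1+\frac{\rho+\log n}{d}\Bigr)\bigl(n^\omega+(d+\rho)n^{3/2}\bigr)\Bigr).$$

*If $\rho+\log n=O(d)$, this is $O(n^\omega+dn^{3/2})$.*

*Proof.* We have $\|\mathrm e^X\|\ge1/\|\mathrm e^{-X}\|\ge\mathrm e^{-\rho}$, so an absolute error of $u\mathrm e^{-\rho}$ suffices. Take the Taylor polynomial of degree $m=\lceil6\rho\rceil+d+3$. Its truncation error is at most

$$\sum_{j>m}(\mathrm e\rho/j)^j\le2^{-m}\le u\mathrm e^{-\rho}/8 .$$

Put $d'=d+\lceil3\rho\rceil+2$. Since $\mathrm e^2<8$, we have $2^{-d'}\mathrm e^\rho\le u\mathrm e^{-\rho}/4$.

Compute the coefficients $1/j!$ with relative error at most $2^{-d'}$. This takes $O(m)$ flops with $d'+O(\log m)$ bits, and it changes the value of the polynomial by at most $u\mathrm e^{-\rho}/4$. The resulting polynomial has $\widetilde p(\rho)\le2\mathrm e^\rho$. Theorem 2.1, with $d'$ in place of $d$, evaluates it with error at most $u\mathrm e^{-\rho}/2$ and at the stated cost. ∎

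The order of the number of products cannot be lowered. If $\|A\|,\|B\|\le1$ and

$$X=\begin{bmatrix}0&A&0\\0&0&B\\0&0&0\end{bmatrix},$$

then $\|X\|\le1$ and the $(1,3)$ block of $\mathrm e^X$ is $AB/2$. The same holds for every Taylor approximant of degree at least $2$. So the problems in Theorem 2.1 and Corollary 3.1 contain that of multiplying two matrices of order $\lfloor n/3\rfloor$ with error $O(u)$.

## 4. General polynomials of matrices

### 4.1. Decaying coefficients

Theorem 2.1 does not assume that the coefficients decay. Decay matters because it limits the degree that has to be kept. Suppose that $|b_j|\rho^j\le\Gamma\vartheta^j$ for some $\Gamma>0$ and a fixed $\vartheta<1$. Truncation at a degree $O(d)$ then changes the value by at most $u\Gamma$. If $\log n=O(d)$ and the coefficients are given, we obtain error $O(u\Gamma)$ at expected weighted cost $O(n^\omega+dn^{3/2})$, whatever the original degree. The constants here depend also on $\vartheta$.

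Theorem 2.1 applies directly to the other examples of [17], which are the numerator and denominator of Padé approximants to the exponential and the Taylor approximants to the cosine. For degrees $O(d)$ and $\log n=O(d)$, the expected number of products is again bounded.

For slower decay the bound is $O(1+m/d)$ products, still assuming $\log n=O(d)$. This is $o(\sqrt m)$ as $m\to\infty$ with $m=o(d^2)$. Under Liu's condition with ratio $\tau$, each step inward in (1.1) drops at least $\log_2(1/\tau)$ bits. All $r\approx\sqrt m$ steps therefore retain some bits only if $r\log_2(1/\tau)\le d$. In that range our bound is $O(1+\sqrt m/\log(1/\tau))$ products.

### 4.2. Bounds in the 1-norm

The algorithms of [17] use the $1$-norm. Our results carry over to it by a diagonal scaling.

**Corollary 4.1.** *Given $\rho>0$ with $\rho\ge\|X\|_1$, one can compute $\widehat p$ with $\|\widehat p-p(X)\|_1\le u\,\widetilde p(\rho)$ at expected weighted cost (2.7).*

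*Proof.* Let $A=(|x_{ij}|/\rho)$, let $\mathbf 1$ be the vector of ones, and put

$$v=\sum_{j=0}^{\lceil\log_2n\rceil}(A/2)^j\mathbf 1 .$$

Since $A^T\mathbf 1\le\mathbf 1$, the entries of $A^j\mathbf 1$ are at most $n$. Hence $1\le v_i\le2n$ and $Av\le2v$.

Let $D_0=\operatorname{diag}(v)^{1/2}$, $y=D_0\mathbf 1$, and $A_0=D_0^{-1}AD_0$. Then $A_0y\le2y$ and $A_0^Ty\le y$. So $A_0^TA_0y\le2y$ with $y$ positive, which gives $\|A_0\|\le\sqrt2$.

In $O(n^2\log(2n))$ flops with $O(\log(2n))$ bits, we can find a diagonal matrix $D$ of powers of two within a factor $2$ of $D_0$. Then

$$\|D^{-1}XD\|\le6\rho,\qquad\|D\|\|D^{-1}\|\le4\sqrt{2n}.$$

We have $p(X)=D\,p(D^{-1}XD)\,D^{-1}$ and $\widetilde p(6\rho)\le6^m\widetilde p(\rho)$. It therefore suffices to apply Theorem 2.1 to $D^{-1}XD$ with $d$ increased by $O(m+\log n)$. ∎

## 5. Conclusions

When $m+\log n=O(d)$, a polynomial of degree $m$ can be evaluated at any matrix, with error at most $u\,\widetilde p(\rho)$, at the expected weighted cost of $O(1)$ matrix products and $O(mn^{3/2})$ scalar operations. The mixed-precision PS method needs of order $\sqrt m$ products. Our bound covers the whole computation and makes no assumption on the spectrum of $X$.

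The result has limitations. The scheme is randomized and uses more digits than the working precision. It is governed by $\|X\|$, so it does not exploit the case $\|X^s\|\ll\|X\|^s$ as [17] does. Its constants have not been optimized and are far too large for it to compete at the degrees tested in [17], and we report no experiments. We leave open whether there is a version with small constants, and whether the random matrices $\Omega$ can be replaced by a deterministic choice.

## Appendix A. Proof of Theorem 2.1

### A.1. The norm test and the block Toeplitz solver

The two algorithms in this subsection are standard. For related analyses, see [7], [12] for recursive factorizations and [3], [4] for the Schur algorithm. We prove the crude bounds that we need under (2.1). In both lemmas, $c$ is a sufficiently large constant and $\chi\ge1$.

**Lemma A.1.** *Let $S$ be Hermitian of order $k$. Recursive Cholesky factorization takes $O(k^\omega)$ flops and has the following properties.*

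*(a) If $\bar u\le(2k)^{-c}$ and the factorization runs to completion, then the computed lower triangular factor satisfies $\|\widehat R\widehat R^*-S\|\le(2k)^c\bar u\|S\|$.*

*(b) If the eigenvalues of $S$ lie in $[1/\chi,\chi]$ and $\bar u\le(2k\chi)^{-c}$, then it runs to completion. Moreover, $\widehat R^{-1}$ and $S^{-1}$ can be computed in $O(k^\omega)$ flops with error at most $(2k\chi)^c\bar u$.*

*Proof.* Consider first a lower triangular system $RY=B$ with all dimensions at most $k$. Split $R$ into halves, solve for $Y_1$, form $B_2'=B_2-R_{21}Y_1$, and solve for $Y_2$. Since $\omega>2$, this takes $O(k^\omega)$ flops.

By induction, for $R$ of order $j$,

$$\|R\widehat Y-B\|\le\eta(j)\,\bar u\,\|R\|\|\widehat Y\|,\qquad\eta(j)\le2\eta(\lceil j/2\rceil)+(2k)^{O(1)} .$$

Indeed, the error in forming $B_2'$ is at most $(2k)^{O(1)}\bar u\,(\|R\|\|\widehat Y\|+\|\widehat B_2'\|)$, and $\|\widehat B_2'\|\le2\|R\|\|\widehat Y\|$ by the bound for the second solve. Hence $\eta(k)=(2k)^{O(1)}$.

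To factor $S$, factor $S_{11}$, solve a triangular system for $R_{21}$, and factor $S_{22}-R_{21}R_{21}^*$. The same induction gives $\|\widehat R\widehat R^*-S\|\le(2k)^{O(1)}\bar u\|\widehat R\|^2$. This implies $\|\widehat R\|^2\le2\|S\|$ and proves (a).

For (b), suppose that a matrix met in the recursion has eigenvalues in $[1/(2\chi),2\chi]$ and that its leading block has been factored. By the two residual bounds, its computed Schur complement lies within $(2k\chi)^{O(1)}\bar u\le1/(2k\chi)$ of the exact one.

The eigenvalues of a leading block or an exact Schur complement lie between the extreme eigenvalues of the parent matrix. The recursion has depth less than $k$. By induction in the order of execution, every matrix met has eigenvalues in $[1/(2\chi),2\chi]$, so all pivots are positive. The bounds for the inverses follow from the residual bounds. ∎

To test $\|A\|\le\xi$, we attempt the Cholesky factorization of $\frac12I-\xi^{-2}\widehat A^*\widehat A$, where $\widehat A$ is an approximation with $\|\widehat A-A\|\le\xi/100$. The test passes if the factorization runs to completion. In our applications $A$ has $O(L'k)$ rows and at most $k$ columns, so the cost is $O(L'k^\omega)$ flops. Also, $\bar u$ is below any required fixed power of $1/(kL')$.

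If $\|A\|\le\xi/2$, the computed matrix has eigenvalues in $[1/5,1]$, and the test passes by (b). If the test passes, then (a) and (2.1) give

$$\xi^{-2}\|\widehat A\|^2\le\tfrac12+\tfrac1{10}\bigl(1+\xi^{-2}\|\widehat A\|^2\bigr).$$

So $\|\widehat A\|\le0.9\,\xi$, and $\|A\|\le\xi$.

**Lemma A.2.** *Let $H$ be a Hermitian block Toeplitz matrix with $t\times t$ blocks of order $k$ and eigenvalues in $[1/\chi,\chi]$. Let $B$ have at most $k$ columns. If $\bar u\le(2tk\chi)^{-c}$, then $H^{-1}B$ can be computed in $O(t^2k^\omega)$ flops with error at most $(2tk\chi)^c\bar u\|B\|$.*

*Proof.* Number the blocks from $0$, and let $J$ be the block down-shift. For block columns $U$ and $V$, define

$$\mathcal S(U,V)=\sum_{j=0}^{t-1}J^j(UU^*-VV^*)(J^*)^j .$$

Then $\mathcal S(U,V)=UU^*+\mathcal S(JU,V)$.

Write $H_{00}=RR^*$. Let $U_0$ be the first block column of $H$ times $R^{-*}$, and let $V_0$ be $U_0$ with its top block set to zero. Then $H=\mathcal S(U_0,V_0)$.

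At step $j$, the blocks of $U_j$ before block $j$ are zero, and so are the blocks of $V_j$ up to and including block $j$. Let $a$ be block $j$ of $U_j$, and let $b$ be block $j+1$ of $V_j$. Put $\Gamma=a^{-1}b$, and factor

$$I-\Gamma\Gamma^*=R_1R_1^*,\qquad I-\Gamma^*\Gamma=R_2R_2^* .$$

Then set

$$U_{j+1}=(JU_j-V_j\Gamma^*)R_1^{-*},\qquad V_{j+1}=(V_j-JU_j\Gamma)R_2^{-*}.$$

Block $j+1$ of $V_{j+1}$ vanishes, and in floating-point arithmetic we set it to zero. Expanding the products gives

$$U_{j+1}U_{j+1}^*-V_{j+1}V_{j+1}^*=JU_jU_j^*J^*-V_jV_j^* . \tag{A.1}$$

Each step takes $O(tk^\omega)$ flops.

Now let $U_j$ and $V_j$ denote the computed quantities, and put

$$H_j=\sum_{i<j}U_iU_i^*+\mathcal S(U_j,V_j)=\sum_{i\le j}U_iU_i^*+\mathcal S(JU_j,V_j).$$

We claim that $\|H_j-H\|\le(j+1)\delta$, for a number $\delta=(2tk\chi)^{O(1)}\bar u$ that does not depend on $j$. For $j=0$ this follows from Lemma A.1.

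If the claim holds for $j$, then $H_j$ has eigenvalues in $[1/(2\chi),2\chi]$. By the zero patterns, the trailing parts of $\mathcal S(U_j,V_j)$ and $\mathcal S(JU_j,V_j)$ are Schur complements of $H_j$. Their eigenvalues lie in the same interval, and so do those of their leading blocks $aa^*$ and $aa^*-bb^*$. Hence

$$I-\Gamma\Gamma^*=a^{-1}(aa^*-bb^*)a^{-*}\succeq(2\chi)^{-2}I .$$

Also $U_jU_j^*\preceq\mathcal S(U_j,V_j)$, so $\|U_j\|^2\le2\chi$. With $\mathcal S=\mathcal S(U_j,V_j)$, we have $V_jV_j^*=U_jU_j^*-\mathcal S+J\mathcal SJ^*$, so $\|V_j\|^2\le4\chi$.

Thus every matrix in the step, and every inverse that it needs, has norm $(2\chi)^{O(1)}$. We compute $a^{-1}$ as $a^*(aa^*)^{-1}$. By (2.1) and Lemma A.1, the computed step satisfies (A.1) up to an error $(2tk\chi)^{O(1)}\bar u$. This includes the effect of setting one block to zero. Passing to $\mathcal S$ multiplies the error by at most $t$, which proves the claim.

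Finally, $H_{t-1}=WW^*$, where $W=[U_0,\dots,U_{t-1}]$ is block lower triangular. The matrix $W$, its diagonal blocks, and their inverses have norm $(2\chi)^{O(1)}$. A block substitution with $W$ or $W^*$ takes $O(t^2k^\omega)$ flops. Its residual is at most $(2tk\chi)^{O(1)}\bar u$ times the sum of the norms of the right-hand side and the computed solution. Two substitutions give the result. ∎

### A.2. The error bound

We prove the following statement by induction from the last level upward.

*If $N$ has order $k_i$ and degree $L_i$ and is $(1/L_{i+1})$-dominant, and if $\deg f\le m$ and $|f|\le M_i$, then the output $\widehat R$ of $\operatorname{Rem}_i(N,f)$ satisfies*

$$|\widehat R-(fI\bmod N)|\le1/M_i . \tag{A.2}$$

Write $M=M_i$, $\Theta=\Theta_i$, $\lambda=\lambda_i$, and $\epsilon=\epsilon_i=\Theta^{-4}M^{-2}$. All orders and degrees at this level are at most $\Theta$.

For the *base case*, line 4, Lemma 2.3 with $\sigma=1$ bounds the error by $\Theta^{O(1)}u_iM$. This is at most $1/M$ when $c_*$ is large enough.

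For the *inductive step* we have $m\ge L_{i+1}$. Therefore $\Theta\ge120\Lambda$ and $\Theta\ge2\cdot512^m$, and Theorem 2.6 applies.

Let $g$ and $q$ be the polynomials computed in line 6. Since $\pi$ is $512$-dominant and $|f|_{512}\le512^mM$, Lemma 2.3 gives

$$f+\Delta f=g+\pi q,\qquad|\Delta f|_{512}\le\epsilon,\qquad|g|_{512},\,|q|_{512}\le\Theta M .$$

Write $qI=N'Q'+R'$ exactly. By (2.8) with $\sigma=512$,

$$|Q'|,\,|R'|\le\Theta M .$$

In line 7, the divisor $\lambda^{-L_{i+1}}N'(\lambda z)$ is $(512/\lambda)$-dominant, and $512/\lambda=1/L_{i+2}$. The dividend satisfies $|q(\lambda z)|\le\lambda^m\Theta M\le M_{i+1}$, and its exact remainder is $R'(\lambda z)$. Since $\lambda\ge1$, the induction hypothesis gives

$$|\widehat R'-R'|\le1/M_{i+1}=\Theta^{-2}M^{-1}.$$

The inexact form of (2.3) is the identity

$$fI-(gI+\Omega\widehat R'C)=-\Delta f\,I+(\pi I-\Omega C)q+\Omega N'Q'C+\Omega(R'-\widehat R')C .$$

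By (2.8), $|AB\bmod N|\le|A\bmod N|\,|B|$ for all $A$ and $B$. With (2.12), this bounds the remainder of the right side modulo $N$ by

$$\epsilon+\Lambda\epsilon\,\Theta M+\Lambda^2\epsilon\,\Theta M+\frac{30\Lambda}{\Theta^2M}\le\frac4{\Theta M}\le\frac1{2M}.$$

It remains to include the rounding errors of line 8. Every operand there has norm at most $M_{i+1}$. By (2.1) and Lemma 2.3, these errors change the result by at most $M_{i+1}^{O(1)}u_i$. This is at most $1/(2M)$ when $c_*$ is large enough, and the required size of $c_*$ does not depend on $i$. This proves (A.2).

In line 3, $\|X/\alpha\|\le1/(2L_1)$, so $zI-X/\alpha$ is $(1/L_1)$-dominant. Also

$$|p(\alpha z)/\theta|\le(4L_1)^m\,\widetilde p(\rho)/\theta\le M_0 .$$

The exact remainder is $p(X)/\theta$, where $X$ is the padded matrix. Hence

$$\|\widehat p-p(X)\|\le\theta/M_0\le u\,\widetilde p(\rho),$$

which is (2.6). The argument used only properties that hold in every accepted trial.

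### A.3. The cost

By (2.5), $\log\Theta_i=O(\log n+(i+1)m)$. The number of bits at level $i$ is therefore

$$\log_2(1/u_i)=O\bigl(d+(i+1)^2(m+\log n)\bigr). \tag{A.3}$$

The preparation and scaling in lines 1–3 take $O(m+n^2)$ flops in precision $u_0$.

Let $h$ be the last level. Then $L_h\le m$ and $\beta^h\le k_0<\beta n$. By Section A.2, the hypotheses of Theorem 2.6 hold at each level $i<h$, whatever happened at earlier levels. The expected number of trials at that level is thus at most $5/3$, and the algorithm terminates with probability one.

Apart from its work on the scalar polynomials $f$ and $q$, level $i<h$ takes an expected number of flops

$$O(L_{i+1}^2k_i^\omega)=O\bigl(n^\omega(256\,\beta^{2-\omega})^i\bigr)=O(2^{-i}n^\omega). \tag{A.4}$$

The scalar work takes $O(mL_{i+1})$ flops. Level $h$ takes $O(mL_hk_h^\omega)$ flops. This is within the bound (A.4) if $L_{h+1}>m$, and it is $O(mL_h)$ if $k_h<\beta^2$.

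Even if each flop at level $i$ is counted $(i+1)^2$ times, the expected total is

$$O\Bigl(n^\omega\sum_{i\ge0}(i+1)^22^{-i}+(h+1)^2mL_h\Bigr)=O\bigl(n^\omega+(h+1)^2mL_h\bigr).$$

Since $\sqrt\beta>22$,

$$(h+1)^2L_h=(h+1)^216^h\beta^h=O(\beta^{3h/2})=O(n^{3/2}).$$

If $m\le n$, we use $L_h\le m$ instead, and obtain $(h+1)^2mL_h=O(n^2\log^2(2n))=O(n^\omega)$. This proves the flop count. Together with (A.3) it proves (2.7), and the proof of Theorem 2.1 is complete. ∎
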